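# Mixed Dynamics in Linear Networks: The Active Regime Can Require Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Aranguri and Jacot describe a wide shallow linear network by a self-consistent equation for its matrix, which depends on the width $w$ and the variance $\sigma^2$ only through $\lambda=\sigma^2w$. We determine how far this description can be improved. As a formula for the kernel it is better than was known: for every cost, its error essentially never exceeds its initial value. As a prediction of the learned matrix it can require exponential width. We construct a noiseless rank-one sensing task with orthonormal measurements on which networks of every width between a polynomial in $1/\lambda$ and $\exp(\lambda^{-c})$ learn a nearly rank-one matrix, while the infinite-width limit learns a nearly rank-two matrix. Started from the network's own initial matrix, the self-consistent dynamics reach the wrong solution with probability tending to $1/4$, and no predictor based on that matrix does better. Width $\exp(O(1/\lambda))$, times a polynomial in the dimension, suffices for all such tasks. In the polynomial phase diagram, the self-consistent dynamics are therefore accurate uniformly over tasks exactly in the lazy region and on its boundary with the active one.

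## 1 Introduction

Wide networks can be trained in a lazy regime, where their kernel stays constant [2, 3], or in an active regime, where it adapts to the task. For a shallow linear network $A=W_2W_1$ with i.i.d. $\mathcal N(0,\sigma^2)$ weights, Tu, Aranguri and Jacot [1] captured both regimes with one equation:

$$
\partial_tA\approx-\sqrt{AA^T+\lambda^2I}\,\nabla C(A)-\nabla C(A)\sqrt{A^TA+\lambda^2I},\qquad\lambda=\sigma^2w.\tag{1}
$$

For every cost $C$, they show that the two square roots approximate the true preconditioners once $w$ is much larger than the dimension $d$. For the fully observed MSE they also follow the trajectories, and they find a single active regime.

One would like to extend the second result to the generality of the first. Equation (1) would then predict the implicit bias of any sufficiently overparametrized network, and the width would matter only through $\lambda$.

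In this paper we show that this extension fails at every polynomial width. It already fails when the MSE is restricted to a linear subspace of matrices.

### 1.1 Contributions

We normalize the target to have norm of order one, so that the active regime is $\lambda\ll1$.

- **Optimal kernel error (Theorem 1).** The largest error of the square roots in (1) over all of training is $(2+o(1))\sigma^2\sqrt{wd}$, whatever the cost. This improves the bound of [1] by up to a factor $\sqrt{w/d}$.
- **Exponential lower bound (Theorem 2).** This is the main result. On one explicit task there are two active regimes with different implicit biases, and the passage between them occurs at a width exponential in a power of $1/\lambda$. In the narrower regime, no closed equation for $A$ reliably predicts the outcome of training.
- **Phase diagram (Theorem 3, Corollary 4).** Exponential width suffices for all orthonormal sensing tasks. Under polynomial scalings, the lazy/active boundary of [1] is exactly where (1) stops being uniformly valid.

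### 1.2 Previous Works

Equation (1) holds exactly for special imbalanced initializations [4], and infinite-width limits of linear networks are constructed in [5]. Zhang and Peyré [6] use the closed flow of the weight covariance and its conserved signed spectrum to prove exponential convergence, at a rate that survives at width proportional to $d$. We use the same invariants. Our result shows that the selected solution can require a far larger width than the convergence rate does.

For nonlinear networks, the distance to the mean-field limit has been controlled over long times through local curvature [8] or through the time integral of the residual [7, 9]. Theorem 3 adapts the second argument.

The closest lower bound is due to Wang and Yang [10]. For a designed activation, or for tanh with a tuned atomic initial law, slow decay of the loss lets the gap in training predictions shrink only logarithmically in the width. Our network is linear, its initialization is Gaussian, and its loss decays exponentially. The gap is of order one and remains in the learned matrix. In exchange, our task depends on $\lambda$, whereas their data are fixed.

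Earlier counterexamples in matrix factorization [11, 12] separate the implicit bias from norm minimization. Ours separates it from its own infinite-width limit. We borrow the hyperbolic parametrization of diagonal networks [13]. The amplification mechanism is known in ecology as dispersal-induced growth: two populations that do not grow on their own can grow when weakly coupled in an alternating environment [14, 15]. Here the alternation has to be produced by gradient flow on a fixed convex cost.

### 1.3 Setup

Let $W_1\in\mathbb R^{w\times d}$ and $W_2\in\mathbb R^{d\times w}$ follow gradient flow on $C(W_2W_1)$, where $\nabla C$ is locally Lipschitz. Put $Z=[W_1,W_2^T]$, $C_1=W_1^TW_1$, $C_2=W_2W_2^T$ and $M=-\nabla C(A)$. Then

$$
\dot Z=Z\mathcal M,\qquad \dot G=\mathcal MG+G\mathcal M,\qquad
\mathcal M=\begin{pmatrix}0&M^T\\M&0\end{pmatrix},\quad
G=Z^TZ=\begin{pmatrix}C_1&A^T\\A&C_2\end{pmatrix}.\tag{2}
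$$

In particular $\dot A=C_2M+MC_1$. Equation (1) replaces $C_1,C_2$ by $\hat C_1=\sqrt{A^TA+\lambda^2I}$ and $\hat C_2=\sqrt{AA^T+\lambda^2I}$. We compare three trajectories:

- the network $A(t)$;
- the solution $\hat A(t)$ of (1), taken with equality, started from $A(0)$;
- the infinite-width limit $A^\infty(t)$, which solves (1) from $0$.

A **sensing task** is a cost

$$
C(A)=\tfrac12\sum_j\langle F_j,A-A^*\rangle^2,\qquad\langle F_j,F_k\rangle=\mathbf 1_{j=k},\qquad\|A^*\|_F\le3.\tag{3}
$$

A complete orthonormal family gives the MSE. Throughout, $\|\cdot\|$ is the operator norm, and matrix errors $o(1)$ are measured in it.

## 2 Accuracy of the Mixed Dynamics

We start with the kernel. Write $\mathcal E(t)=\max_i\|C_i(t)-\hat C_i(t)\|$.

**Theorem 1.** *If $\|G(0)-\lambda I\|\le\epsilon\lambda$ with $\epsilon\le1/4$, then for every cost and as long as the flow exists,*

$$
\mathcal E(t)\le(1+2\epsilon)\,\mathcal E(0)<\lambda/2.
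$$

*For Gaussian initialization with $d\to\infty$ and $w/d\to\infty$, it follows that $\sup_t\mathcal E(t)=(2+o(1))\sigma^2\sqrt{wd}$ in probability.*

The bound in [1] is $\min\{O(\sigma^2w),O(\sqrt{d/w}\,\|C_1(t)\|)\}$, which grows as singular values become active. Theorem 1 shows that the true error does not grow.

An accurate kernel need not give an accurate trajectory. For $\xi\in\{-1,0,1\}$, let $B_\xi$ be the $d\times d$ matrix that equals $\begin{pmatrix}1&\xi\\\xi&1\end{pmatrix}$ on the indices $\{1,2\}$ and vanishes elsewhere. Thus $B_{\pm1}$ have rank one and $B_0$ has rank two.

**Theorem 2.** *Let $N\to\infty$, with $e^{-\sqrt N}\le\lambda\le N^{-1000}$ and $d\ge N^{1000}$. There is a sensing task, independent of $w$, with $N+4$ measurements and a rank-one target $A^*=B_1+o(1)$, on which Gaussian initialization with $\sigma^2=\lambda/w$ has two regimes.*

- ***Rank two** ($w\ge d^2e^{13/\lambda}$). With probability tending to one, $A(\infty)$ and $\hat A(\infty)$ both equal $B_0+o(1)$, as does $A^\infty(\infty)$.*
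- ***Rank one** ($dN^{90}\le w\le e^N$). With probability tending to one,*
$$A(\infty)=B_\xi+o(1),\qquad\hat A(\infty)=B_{\hat\xi}+o(1),$$
*for asymptotically uniform signs $\xi,\hat\xi$ with $\mathbb P(\xi\ne\hat\xi)\to1/4$. Moreover, for any measurable maps $F_N$, which may depend on the task, on $w$ and on $\sigma$,*
$$\liminf_N\ \mathbb P\big(\|A(\infty)-F_N(A(0))\|\ge0.9\big)\ge1/4.$$

For example, take $N=\lfloor\lambda^{-1/1000}\rfloor$ and $d=\lceil1/\lambda\rceil$. For any $c<1/1000$ and small $\lambda$, the rank-one regime contains all widths $\lambda^{-2}\le w\le\exp(\lambda^{-c})$. The rank-two regime contains all $w\ge\exp(14/\lambda)$.

*Proof (sketch; the full proof is in Appendices C to E).* The task fits $A_{11}=1$ quickly and $A_{22}=1$ slowly, and it never observes $A_{12}$ or $A_{21}$. Between these two events, a chain of $N$ diagonal entries becomes active, one entry after another. This chain is a clock, and it exerts a force $m(t)$ of alternating sign on an auxiliary entry $A_{02}$. A further measurement pulls $A_{01}$ to zero with a small weight $\eta$. To leading order,

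$$
\dot A_{01}=m(t)A_{12}-\eta A_{01},\qquad\dot A_{12}=m(t)A_{01}.
$$

The damping increases $A_{12}^2-A_{01}^2$, and every two ticks multiply the solution by at least $N$. A fluctuation of size $w^{-1/2}$ therefore grows until the second input vector is aligned with the first, up to sign. Fitting $A_{22}$ then produces $B_{\pm1}$.

The sign is that of $A_{01}+A_{12}+(C_1)_{12}+(C_2)_{01}$ at initialization. The last two terms carry half of the variance and are asymptotically independent of $A(0)$, which gives the probability $1/4$. ∎

The last claim of Theorem 2 covers every possible correction of (1) that is still a closed equation for $A$. On this task, (1) is an asymptotically optimal predictor from $A(0)$, and it is wrong one time in four.

### 2.1 Phase Diagram for Matrix Sensing

The width requirement is never worse than exponential.

**Theorem 3.** *There is an absolute constant $K$ such that, if $w\ge Kd^2$, then with probability at least $1-2e^{-d}$, for all sensing tasks simultaneously,*

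$$
\sup_{t\ge0}\Big(\|A(t)-\hat A(t)\|_F+\|A(t)-A^\infty(t)\|_F\Big)\le K\frac{\lambda d}{\sqrt w}\,e^{6/\lambda}.
$$

In [1] the target has norm of order $d$, with $w=d^{\gamma_w}$ and variance $d^{\gamma_{\sigma^2}}$. Dividing the weights by $\sqrt d$ and rescaling time gives our normalization, with $\lambda=d^{\gamma_{\sigma^2}+\gamma_w-1}$.

**Corollary 4.** *Fix $\gamma_w>1$ and $2\gamma_{\sigma^2}+\gamma_w<0$, as in [1], and let $d\to\infty$.*

- ***Lazy or critical** ($\gamma_{\sigma^2}+\gamma_w\ge1$). Uniformly over sensing tasks, $\sup_t\|A(t)-\hat A(t)\|_F\to0$ in probability.*
- ***Active** ($\gamma_{\sigma^2}+\gamma_w<1$). There are sensing tasks with rank-one targets on which $\|A(\infty)-\hat A(\infty)\|\ge1.9$ with probability tending to $1/4$, and $\|A(\infty)-A^\infty(\infty)\|\to1$ in probability.*

*Proof.* In the first case $\lambda\ge1$ and $\lambda d/\sqrt w=d^{\gamma_{\sigma^2}+\gamma_w/2}\to0$, so Theorem 3 applies. In the second, apply Theorem 2 with $N=\lfloor d^c\rfloor$ and $c=\min\{1,\ \gamma_w-1,\ 1-\gamma_{\sigma^2}-\gamma_w\}/1000$. ∎

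*Remark.* Theorem 2 is an asymptotic worst-case statement about gradient flow, and its task has an exact sign symmetry. It contradicts neither theorem of [1], and it makes no claim about random measurements.

## 3 Conclusion

The mixed dynamics describe the kernel of a shallow linear network as accurately at the end of training as at the start. Even so, the width they need in order to predict the learned matrix can be exponential in a power of $1/\lambda$. We have not determined the best power: in dimension polynomial in $1/\lambda$, it lies between $1/1000$, which we did not optimize, and $1$. A polynomial-width theory of the active regime must use more about the task than convexity, orthonormal measurements and a low-rank target.

---

# Appendix

- Appendix A collects notation and standard facts.
- Appendix B proves Theorems 1 and 3.
- Appendix C defines the task and proves a priori bounds.
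- Appendix D follows its gradient flow stage by stage.
- Appendix E proves Theorem 2.

## A Preliminaries

### A.1 Convention and Notation

The Euclidean norm is $|\cdot|$, and $X_\pm$ are the positive and negative parts of a scalar $X$. The constants $c>0$ and those in $O(\cdot)$ are absolute. From Appendix C on, $N$ is sufficiently large and $o(1)$ refers to $N\to\infty$.

By (2), the trajectory of $G$ depends only on $G(0)$. Every $G(0)\succ0$ is realized by $Z(0)=G(0)^{1/2}$, and $G$ stays positive definite.

Let $J=\operatorname{diag}(I,-I)$. Since $\mathcal MJ+J\mathcal M=0$, the matrix $ZJZ^T$ is conserved. Hence so is the spectrum of $JG$, which is also the spectrum of the symmetric matrix $S=G^{1/2}JG^{1/2}$.

Let $\hat G$ be $G$ with $C_i$ replaced by $\hat C_i$. The SVD of $A$ splits $\hat G$ into $2\times2$ blocks, from which one reads

$$
(J\hat G)^2=\lambda^2I,\qquad\|\hat G-\lambda I\|\le2\|A\|,\qquad0\prec\hat G^{-1}\preceq\frac{\lambda+2\|A\|}{\lambda^2}I,\qquad\|\hat C_i-\lambda I\|\le\frac{\|A\|^2}{2\lambda}.\tag{4}
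$$

### A.2 Gaussian Initialization

For $w\ge n$, the singular values of a standard Gaussian $w\times n$ matrix lie within $\sqrt n+t$ of $\sqrt w$ with probability at least $1-2e^{-t^2/2}$ [16]. For $w\ge8d$, the event

$$
\Omega=\big\{\|G(0)-\lambda I\|\le9\lambda\sqrt{d/w}\big\}
$$

therefore has probability at least $1-2e^{-d}$.

If $d\to\infty$ and $w/d\to\infty$, the spectral distribution of $(C_i(0)-\lambda I)/(\sigma^2\sqrt{wd})$ converges to the semicircle law on $[-2,2]$ [17]. Together with the singular value bound at $t=d^{1/4}$, this gives $\|C_i(0)-\lambda I\|=(2+o(1))\sigma^2\sqrt{wd}$ in probability.

## B Proofs of Theorems 1 and 3

### B.1 The Kernel

*Proof of Theorem 1.* Put $\delta_0=(1+2\epsilon)\mathcal E(0)$. By (4), $\mathcal E(0)\le(\epsilon+\epsilon^2/2)\lambda$, so $\delta_0<\lambda/2$.

At time zero, let $R=\hat G^{-1/2}G\hat G^{-1/2}$ and $\hat S=\hat G^{1/2}J\hat G^{1/2}$. By (4), $\|R-I\|\le\delta_0/\lambda$ and $\hat S/\lambda$ is orthogonal. The matrix $JG$ is similar to $R^{1/2}\hat SR^{1/2}$. Consequently, at all times, every eigenvalue $\mu$ of $S$ satisfies

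$$
\lambda-\delta_0\le|\mu|\le\lambda+\delta_0.
$$

Fix a time and a unit eigenvector $x$ of $C_1-\hat C_1$, with eigenvalue $e$. Let $y=G^{1/2}\binom x0$. Then

$$
|y|^2=x^TC_1x,\qquad y^TSy=|C_1x|^2-|Ax|^2,\qquad y^TS^{-1}y=1.
$$

Taking squared norms in $\hat C_1x=(C_1-e)x$ gives two equivalent identities:

$$
e(2|y|^2-e)=y^T(S-\lambda^2S^{-1})y,\qquad y^TS^{-1}\big((S-e)^2-\lambda^2\big)y=0.
$$

Since $|y|^2-e=x^T\hat C_1x>0$, the first identity yields $|e|\le\|S-\lambda^2S^{-1}\|\le3\delta_0<2\lambda-\delta_0$.

If $\delta_0<|e|<2\lambda-\delta_0$, then $((\mu-e)^2-\lambda^2)/\mu$ has the sign of $-e$ for every eigenvalue $\mu$. This contradicts the second identity, so $|e|\le\delta_0$. Exchanging the layers treats $C_2$.

For Gaussian initialization, (4) gives $\|\hat C_i(0)-\lambda I\|=O(\sigma^2d)$ on $\Omega$. The last claim then follows from Section A.2. ∎

We use two consequences. First, $\mathcal E(0)=0$ implies $\mathcal E\equiv0$. On $\Omega$ with $w/d$ large, $\hat A$ and $A^\infty$ are therefore the trajectories of (2) started from $\hat G(0)$ and from $\lambda I$.

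Second, $C_i\succeq\lambda I/2$ at all times. For a sensing task $C=\frac12\|M\|_F^2$, and $-\frac d{dt}C=\|\dot Z\|_F^2\ge\lambda\|M\|_F^2$. Hence

$$
\tfrac d{dt}\|M\|_F\le-\sqrt\lambda\,\|\dot Z\|_F\le-\lambda\|M\|_F.
$$

The flow is thus global and convergent, with

$$
\int_t^\infty\|M\|_F\le\frac{\|M(t)\|_F}{\lambda},\qquad\int_t^\infty\|\dot Z\|_F\le\frac{\|M(t)\|_F}{\sqrt\lambda}.\tag{5}
$$

### B.2 The Trajectory

*Proof of Theorem 3.* On $\Omega$, the three initial Gram matrices are within $\epsilon\lambda$ of $\lambda I$, where $\epsilon=18\sqrt{d/w}$. For $K$ large, $\epsilon\sqrt d\le1/4$. Realize each trajectory by $Z(0)=G(0)^{1/2}$.

By (5), $\int_0^\infty\|M\|_F\le3/\lambda+1$, so $\|Z\|=O(\sqrt\lambda\,e^{3/\lambda})$. For two of the trajectories, write $\Delta$ for differences and bars for averages. Then

$$
\tfrac12\tfrac d{dt}\|\Delta Z\|_F^2=\langle\Delta Z,\Delta Z\,\bar{\mathcal M}\rangle+\langle\Delta A,\Delta M\rangle\le\|\bar M\|\,\|\Delta Z\|_F^2,
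$$

because $C$ is convex. Since $\|\Delta Z(0)\|_F=O(\epsilon\sqrt{\lambda d})$, Grönwall's inequality gives $\|\Delta Z\|_F=O(\epsilon\sqrt{\lambda d}\,e^{3/\lambda})$. Therefore $\|\Delta A\|_F=O(\epsilon\lambda\sqrt d\,e^{6/\lambda})$. ∎

## C The Task

### C.1 Construction

Index rows and columns by $0,\dots,d-1$, and set

$$
L=\log\tfrac1\lambda,\quad s=N^{-2},\quad\ell=\operatorname{arsinh}\tfrac s\lambda,\quad\alpha=\frac{12\log N}{\ell},\quad\eta=N^{-8},\quad\delta=N^{-42},\quad\zeta=N^{-120}.
$$

Then $998\log N\le\ell\le L\le\sqrt N$ and $\alpha\le1/80$. We also use the times $T_1=N^6$, $T_2=N^{80}$ and $T_3=N^{130}$.

**Target.** Let $A^*=a^*a^{*T}$, where $a^*_1=a^*_2=1$, $a^*_3=\dots=a^*_{N+2}=\sqrt s$, and all other coordinates vanish. Then $\|A^*\|_F=2+1/N$ and $A^*=B_1+o(1)$.

**Raw residuals.** The clock entries are $x_k=A_{k+2,k+2}$ for $1\le k\le N$. Put $\tilde x_0=s$ and $\tilde x_k=x_k+(-1)^{k+1}\alpha A_{02}$, and define

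$$
\rho_k=\frac{\tilde x_k-\tilde x_{k-1}}{\sqrt{2N}}\ \ (1\le k\le N),\qquad\rho_{N+1}=\tfrac12A_{02},\qquad\rho_{N+2}=\sqrt\eta\,A_{01},\qquad\rho_{N+3}=\sqrt\zeta\,(A_{22}-1).
$$

These are linear forms in $A-A^*$. The map given by the first $N+1$ of them has norm at most $\sqrt{2/N}+\sqrt2\alpha+\frac12<1$. Each of the last two is orthogonal to all the others. Their Gram matrix $\Gamma$ therefore satisfies $\Gamma\preceq I$.

**Orthonormalization.** Choose $N+3$ disjoint groups of $N^{402}$ indices larger than $N+2$, called padding indices. Let $D_j$ be $N^{-201}$ times the sum of $A_{ii}$ over group $j$. The cost is

$$
C(A)=\tfrac12(A_{11}-1)^2+\tfrac12|r|^2,\qquad r=\rho+(I-\Gamma)^{1/2}D.
$$

The forms $D_j$ are orthonormal, vanish at $A^*$, and use entries that appear nowhere else. So this is a sensing task with $N+4$ measurements. Note that $r_{N+2}=\sqrt\eta A_{01}+\sqrt{1-\eta}\,D_{N+2}$, and that $D_{N+2}$ enters no other residual. We write $\bar r,\bar\rho$ for the first $N+2$ coordinates of $r,\rho$.

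### C.2 Equations of Motion

Through Appendix D we consider any deterministic initialization with

$$
\|G(0)-\lambda I\|\le\delta\lambda.\tag{6}
$$

Then $\|M(t)\|_F\le\|M(0)\|_F\le2$. Let $u_i$ be the rows of $W_2$ and $v_j$ the columns of $W_1$, so that $A_{ij}=\langle u_i,v_j\rangle$. Write $z=u_0$.

**Core.** The support of $M$ gives

$$
\dot z=M_{01}v_1+M_{02}v_2,\qquad\dot v_j=M_{0j}z+M_{jj}u_j,\qquad\dot u_j=M_{jj}v_j\qquad(j=1,2).\tag{7}
$$

Here $M_{11}=1-A_{11}$, $M_{01}=-\sqrt\eta\,r_{N+2}$, $M_{22}=-\sqrt\zeta\,r_{N+3}$ and $|M_{0j}|\le|\bar r|$. System (7) conserves

$$
\Lambda=v_1v_1^T+v_2v_2^T-u_1u_1^T-u_2u_2^T-zz^T=O(\lambda).
$$

For $p_j=v_j+u_j$ and $q_j=v_j-u_j$ we have

$$
\begin{gathered}
\dot p_j=M_{jj}p_j+M_{0j}z,\qquad\dot q_j=-M_{jj}q_j+M_{0j}z,\\
4A_{jj}=|p_j|^2-|q_j|^2,\qquad|p_j||q_j|\le2\|v_jv_j^T-u_ju_j^T\|.
\end{gathered}\tag{8}
$$

Also $P_j:=|u_j|^2+|v_j|^2\ge\max\{\lambda,2|A_{jj}|\}$, using Theorem 1.

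**Clock.** Each clock or padding index obeys $\frac d{dt}(v_i\pm u_i)=\pm M_{ii}(v_i\pm u_i)$. For $i=k+2$, put $m_k=M_{ii}$ and $e^{\theta_k}=|v_i+u_i|/|v_i-u_i|$. The product $\lambda_k=\frac12|v_i+u_i||v_i-u_i|$ is constant, and

$$
\begin{gathered}
x_k=\lambda_k\sinh\theta_k,\qquad\dot\theta_k=2m_k,\qquad\lambda_k=\lambda(1+O(\delta)),\qquad\theta_k(0)=O(\delta),\\
M_{02}=\alpha\sum_k(-1)^{k+1}m_k-\tfrac12r_{N+1}.
\end{gathered}\tag{9}
$$

**Padding.** Let $t_*$ be the smaller of $\lambda^{-2/3}$ and the first time at which $\int_0^t\|M\|_F=N^{201}$. Then $t_*\ge N^{200}$. *All estimates below are for $t\le t_*$ unless stated otherwise.* Lemma 10 will show that $t_*=\lambda^{-2/3}$.

A padding index has $|M_{ii}|\le N^{-201}\|M\|_F$, so $\int|M_{ii}|\le1$ and $|u_i|^2+|v_i|^2=O(\lambda)$. It follows that

$$
|r-\rho|\le|D|\le\lambda^{3/4},\qquad\dot D_{N+2}=O(\lambda|r_{N+2}|),\qquad M_{22}=\zeta\big(1-A_{22}+o(1)\big).\tag{10}
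$$

**Fluctuations.** Define

$$
y^+=\big(\langle z,p_1\rangle,\langle v_2,p_1\rangle,\langle u_2,p_1\rangle\big),\qquad y^-=\big(\langle z,q_1\rangle,\langle v_2,q_1\rangle,\langle u_2,q_1\rangle\big),
$$

and $Y=|y^+|+|y^-|+|D_{N+2}|$. By (7) and (8), the following holds exactly:

$$
\begin{gathered}
\dot y^\pm=\begin{pmatrix}\pm M_{11}&M_{02}&0\\M_{02}&\pm M_{11}&M_{22}\\0&M_{22}&\pm M_{11}\end{pmatrix}y^\pm+M_{01}\begin{pmatrix}|v_1|^2\pm A_{11}+|z|^2\\\langle v_2,z\rangle\\\langle u_2,z\rangle\end{pmatrix},\\
M_{01}=-\tfrac\eta2(y_1^++y_1^-)-\sqrt{\eta(1-\eta)}\,D_{N+2},\qquad\dot D_{N+2}=O(\lambda Y).
\end{gathered}\tag{11}
$$

Every term in (11) is bounded by a multiple of $Y$, which lets us track exponentially small fluctuations. The relevant initial quantity is

$$
\Xi=y_1^+(0)+y_2^+(0)=\big(A_{01}+A_{12}+(C_1)_{12}+(C_2)_{01}\big)(0).
$$

**Proposition 5.** *Assume (6).*

*(a) If $|\Xi|\ge\max\{Y(0)/N,\ \lambda e^{-N}\}$, then $A(\infty)=B_{\operatorname{sgn}\Xi}+o(1)$.*

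*(b) If $G(0)=\lambda I$, then $A(\infty)=B_0+o(1)$.*

The proof occupies Section C.3 and Appendix D.

### C.3 A Priori Bounds

**Lemma 6.** *We have*

$$
|z(t)|^2+\int_t^{t_*}(|\bar r|^2+|\bar\rho|^2)=O\big(\min\{N^{-1/2},N^8/t\}\big).
$$

*Moreover $\int_0^{t_*}|\bar r|=O(N^4L)$ and $\int_{T_2}^{t_*}|\bar r||z|=O(N^{-32})$.*

*Proof.* Define $\theta_k^*$ by $\lambda_k\sinh\theta_k^*=s$, and let

$$
V=\tfrac12|z|^2+\tfrac12\sum_k\int_{\theta_k^*}^{\theta_k}(\lambda_k\sinh\theta-s)\,d\theta.
$$

Each integral lies between $0$ and $|\theta_k-\theta_k^*||x_k-s|$. In particular $V(0)=O(NLs)=O(N^{-1/2})$. By (7), (9) and (10),

$$
\dot V=\sum_{j=1,2}M_{0j}A_{0j}+\sum_km_k(x_k-s)=-\langle\bar r,\bar\rho\rangle\le-\tfrac12(|\bar r|^2+|\bar\rho|^2)+\lambda^{3/2}.\tag{12}
$$

Since $\lambda^{3/2}t_*\le\lambda^{5/6}$, integrating proves the bound $O(N^{-1/2})$.

Summing the clock residuals gives $|x_k-s|=O(N|\bar\rho|)$. Thus $x_k=O(N)$ and $\theta_k=O(L)$. Evaluating $z^T\Lambda z$ gives

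$$
|z|^4\le A_{01}^2+A_{02}^2+O(\lambda)|z|^2.
$$

Together these show $V=O(N^4|\bar\rho|+\lambda)$. So (12) implies $\dot V\le-cN^{-8}V^2+2\lambda^{3/2}$.

Comparison with this scalar equation yields $V=O(N^8/t+N^4\lambda^{3/4})$, which is $O(N^8/t)$ for $t\le\lambda^{-2/3}$. Integrating (12) from $t$ completes the first claim. The other two follow by Cauchy–Schwarz on dyadic intervals. ∎

The imbalance $\beta=|u_1|^2-|v_1|^2$ satisfies $\dot\beta=2r_{N+2}\rho_{N+2}\ge r_{N+2}^2-\lambda^{3/2}$. By Lemma 6, $\beta=O(N^{-1/2})$. Integrating, taking the trace of $\Lambda$, and evaluating $u_1^T\Lambda u_1$ give respectively

$$
\beta(t)\ge\int_0^tr_{N+2}^2-O(\lambda^{5/6}),\qquad|v_2|^2=|u_2|^2+|z|^2+\beta+O(\lambda),\qquad A_{12}^2\ge|u_1|^2\big(\beta-O(\lambda)\big).\tag{13}
$$

**Lemma 7.** *Let $h(t)=\sqrt\lambda+\sup_{[0,t]}|z|^2$, which is $o(1)$.*

1. *We have $M_{11}\ge-O(h)$ at all times, and $M_{11}=O(h)$ for $t\ge N$.*
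2. *For $t\le T_2$, we have $|u_2|=O(N^{-40})$, $|v_2|=o(1)$, $M_{22}=O(\zeta)$ and $|u_1|+|v_1|=O(1)$.*
3. *For $N\le t\le T_2$, we have $|q_1|=O(|z|^2+|v_2|^2+N^{-80})$.*

*Proof.* We have $\dot A_{11}=P_1M_{11}+M_{01}\langle z,u_1\rangle$ and $|M_{01}|\le\eta|z||v_1|+\lambda^{3/4}$. Since $|u_1|\le P_1/\sqrt\lambda$,

$$
\dot A_{11}=P_1\big(1-A_{11}+O(h)\big).
$$

This proves $M_{11}\ge-O(h)$. While $A_{11}\le\frac12$, the function $\operatorname{arsinh}(A_{11}/\lambda)$ increases at rate at least $c$. So $A_{11}$ passes $\frac12$ in time $O(L)$ and stays above it. From then on $P_1\ge1$, and claim 1 follows because $L\le\sqrt N$.

As long as $|u_2|\le1$, (13) and (10) give $|v_2|=O(1)$ and $|\dot u_2|+|M_{22}|=O(\zeta)$. Hence $|u_2|=O(\zeta T_2)=O(N^{-40})$ up to time $T_2$, and $|v_2|=o(1)$ by (13).

Finally, (8) and $\Lambda=O(\lambda)$ give $|p_1||q_1|=O(|z|^2+|v_2|^2+N^{-80})$. Since $|A_{11}|\le3$, both $p_1$ and $q_1$ are bounded. For $t\ge N$ we have $|p_1|^2\ge4A_{11}\ge2$, which proves claim 3. ∎

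## D Gradient Flow Dynamics on the Task

Let $t_1$ be the smaller of $T_1$ and the first time at which $|z|^2+|v_2|^2=\delta$. Put $\psi(t)=\int_0^tM_{02}$.

### D.1 The Clock

**Lemma 8.** *On $[0,t_1]$ we have $M_{02}=O(N^{-3})$ and $\frac12\le e^\psi\le2N^6$. There are successive disjoint intervals $I_1,\dots,I_{N-1}\subset[N,T_1]$, each of length $N^3$, such that on $I_k\cap[0,t_1]$,*

$$
e^{2\psi}\ge N^{11.9}\quad\text{if $k$ is odd},\qquad e^{-2\psi}\ge N^{-0.1}\quad\text{if $k$ is even}.
$$

*Proof.* **The ideal clock.** In the time $\tau=t/N^3$, consider

$$
\bar\theta_k'=\bar x_{k-1}-2\bar x_k+\bar x_{k+1},\qquad\bar x_k=\tfrac\lambda s\sinh\bar\theta_k,\qquad\bar x_0=1,\quad\bar x_{N+1}=\bar x_N,\quad\bar\theta(0)=0.
$$

Let $e_k=\bar x_{k-1}-\bar x_k$, so that $e_{N+1}=0$. With $g_k=\frac\lambda s\cosh\bar\theta_k$ and $g_0=0$,

$$
e_k'=g_{k-1}(e_{k-1}-e_k)-g_k(e_k-e_{k+1}).
$$

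This linear system has nonnegative off-diagonal coefficients, so all $e_k\ge0$. Also $\bar x_N'=g_Ne_N\ge0$. Therefore

$$
1\ge\bar x_1\ge\dots\ge\bar x_N\ge0,\qquad0\le\bar\theta_k\le\ell,\qquad|\bar\theta_k'|\le1,\qquad\sum_k|\bar\theta_k'|\le2,\qquad\bar\theta_{k+1}'\le\bar x_k.
$$

Let $\tau_k$ be the first time at which $\bar x_k=N^{-3}$. Summation by parts gives $(\sum_kk\bar\theta_k)'=1-\bar x_N$. Hence $\tau_k\le\tau_N\le2N^2\ell\le N^3-1$.

It follows that $\bar\theta_{k+1}\le1$ until $\tau_k$, and $\bar\theta_{k+1}\le2$ until $\tau_k+1$. On the other hand, $\bar\theta_k(\tau_k)\ge\ell-3\log N$. Thus $\tau_1\ge1$ and $\tau_{k+1}>\tau_k+1$, and

$$
\bar\theta_k-\bar\theta_{k+1}\ge\ell-4\log N\quad\text{on }[\tau_k,\tau_k+1].
$$

Because the $\bar\theta_k$ are ordered, $\Theta=\sum_k(-1)^{k+1}\bar\theta_k$ always lies in $[0,\ell]$. On $[\tau_k,\tau_k+1]$, it is at least $\ell-4\log N$ for odd $k$ and at most $4\log N$ for even $k$. Set $I_k=N^3[\tau_k,\tau_k+1]$.

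**The true clock.** On $[0,t_1]$ we have $|A_{02}|\le\delta$. By (9), (10) and $x_k=O(N)$, the $\theta_k$ solve the ideal equation up to an additive error $O(N^3\delta)$.

Let $f_k=\frac\lambda s\sinh\theta_k-\bar x_k$, with $f_0=0$ and $f_{N+1}=f_N$. It has the sign of $\theta_k-\bar\theta_k$, and

$$
\sum_k\operatorname{sgn}(f_k)(f_{k-1}-2f_k+f_{k+1})\le\sum_k\big(|f_{k-1}|-2|f_k|+|f_{k+1}|\big)\le0.
$$

This is the usual $\ell^1$ contraction for nonlinear diffusion. It shows that the errors only add up, so $\sum_k|\theta_k-\bar\theta_k|=O(N^7\delta)$. The same bound then holds for $\sum_k|f_k|$.

By (9), $M_{02}=O(N^{-3})$ and $\psi=\frac\alpha2\Theta+o(1)$. The claims follow from $\alpha\ell=12\log N$ and $4\alpha\le0.05$. ∎

### D.2 Amplification

**Lemma 9.** *Under the hypothesis of Proposition 5(a), $\operatorname{sgn}(\Xi)\,A_{12}(T_2)\ge cN^{-26}$.*

*Proof.* We may multiply $y^\pm$ and $D_{N+2}$ by $\operatorname{sgn}\Xi$ in (11), so assume $\Xi>0$.

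**Step 1: the fluctuation survives the fitting of $A_{11}$.** On $[0,\min\{N,t_1\}]$, equation (7) and Lemmas 7 and 8 give

$$
\tfrac d{dt}(|z|+|v_2|)\le O(N^{-3})(|z|+|v_2|)+O(\zeta).
$$

Thus $|z|+|v_2|=O(N\zeta)$ there, and $t_1>N$.

Let $\phi=\int_0^tM_{11}$ and $E=e^{\phi(N)}$. On $[0,N]$ the negative part of $M_{11}$ has integral $o(1)$. Solving (8) for $p_1$ and using $|p_1(N)|\ge1$ gives $E^{-1}=O(N^2\zeta)\le\delta$.

On the same interval, (11) reads $\dot y^\pm=\pm M_{11}y^\pm+O(N^{-3}Y)$. Grönwall's inequality gives $Y=O(e^\phi Y(0))$. Variation of constants then gives

$$
y^+(N)=E\big(y^+(0)+O(N^{-2}Y(0))\big),\qquad y^-(N)=O(N^{-2}EY(0)),\qquad D_{N+2}(N)=O(\delta EY(0)).
$$

Put $y=\frac12(y^++y^-)=(A_{01},\langle v_2,v_1\rangle,A_{21})$, and define

$$
\Pi=e^{\eta t/2-\psi}(y_2+y_1),\qquad X=e^{\eta t/2+\psi}(y_2-y_1),\qquad\Pi_0=\Pi(N).
$$

Since $Y(0)\le N\Xi$ and $\psi(N)=o(1)$,

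$$
\Pi_0=(\tfrac12+o(1))E\,\Xi\ge\lambda e^{-N},\qquad Y(N)=O(N\Pi_0),\qquad D_{N+2}(N)=O(\delta N\Pi_0).\tag{14}
$$

**Step 2: reduction to two variables.** On $[N,t_1]$, Lemma 7 shows that $M_{11}$, $M_{22}$, $|v_1|^2-1$ and the inner products among $z,v_2,u_2$ are all $O(\delta)$. So (11) becomes

$$
\begin{aligned}
\dot y_1&=M_{02}y_2-\eta y_1+O(\delta Y+|D_{N+2}|),&\dot y_2&=M_{02}y_1+O(\delta Y),\\
\dot y_1^-&=M_{02}y_2^-+O(\delta Y),&\dot y_2^-&=M_{02}y_1^-+O(\delta Y),
\end{aligned}
$$

while $y_3$, $y_3^-$ and $D_{N+2}$ have derivatives $O(\delta Y)$.

Let $Y^*(t)$ and $H(t)$ be the suprema of $Y$ and of $|\Pi|+|X|$ over $[N,t]$. By Lemma 8, $|y_1|+|y_2|=O(N^6H)$, and the propagator of $(y_1^-,y_2^-)$ has norm $O(N^6)$. Hence

$$
Y^*=O(N^6)\big(H+Y(N)+\delta T_1Y^*\big).
$$

By (14), this gives $Y^*=O(N^7H)$, and then $D_{N+2}=O(\delta N^{13}H)$. Therefore

$$
\dot\Pi=aX+O(N^{-23}H),\qquad\dot X=b\,\Pi+O(N^{-23}H),\qquad a=\tfrac\eta2e^{-2\psi},\quad b=\tfrac\eta2e^{2\psi}.\tag{15}
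$$

Here $a,b\ge N^{-20}/8$ and $a\le2\eta$.

**Step 3: positivity.** Let $\kappa=\max\{1,|X(N)|/\Pi_0\}=O(N)$. Consider the maximal interval in $[N,t_1]$, starting at $N$, on which $\Pi>0$ and $H\le5\kappa(\Pi+X_+)$. On it, (15) gives, for some $\varepsilon=O(N^{-22})$,

$$
\dot X\ge\tfrac b2\Pi-\varepsilon X_+,\qquad\dot\Pi\ge\tfrac a2X_+-aX_--\varepsilon\Pi.
$$

So $X$ increases whenever $X\le0$, and $X_-\le|X(N)|\le\kappa\Pi_0$. We have $\varepsilon T_1=o(1)$ and $\int aX_-\le2\eta T_1\kappa\Pi_0=o(\Pi_0)$.

Integrating from $N$ first gives $\Pi\ge(1-o(1))\Pi_0$. Integrating from any $t'\le t$ then gives

$$
\Pi(t)\ge\tfrac12\Pi(t')+\tfrac14\int_{t'}^taX_+,\qquad X_+(t)\ge\tfrac12X_+(t'),\qquad X(t)\ge\tfrac14\int_{t'}^tb\,\Pi-\kappa\Pi_0.\tag{16}
$$

These imply $\Pi\ge\Pi_0/2$ and $H\le4\kappa(\Pi+X_+)$. By continuity, the interval is all of $[N,t_1]$.

**Step 4: growth.** Suppose $t_1=T_1$. Let $k\le N-2$ be odd, and let $t'$ be the left endpoint of $I_k$. By Lemma 8,

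$$
\int_{I_k}b\ge\tfrac12N^{6.9},\qquad\int_{I_{k+1}}a\ge\tfrac12N^{-5.1}.
$$

By (16), $X\ge cN^{6.9}\Pi(t')$ at all times after $I_k$. Hence $\Pi\ge cN^{1.8}\Pi(t')\ge N\Pi(t')$ at all times after $I_{k+1}$. Iterating over odd $k$,

$$
\Pi(T_1)\ge\tfrac12N^{(N-2)/2}\lambda e^{-N}\longrightarrow\infty.
$$

But $\Pi=O(|z|+|v_2|)=O(1)$. So $t_1<T_1$, and $|z|^2+|v_2|^2=\delta$ at time $t_1$.

**Step 5: the sign is locked.** By (7),

$$
\tfrac d{dt}(v_2\pm z)=\pm M_{02}(v_2\pm z)\pm M_{01}v_1+M_{22}u_2.
$$

Variation of constants and Cauchy–Schwarz give

$$
\sqrt\delta\le O(N^6)\Big(\sqrt\lambda+\zeta T_1+\sqrt{\eta T_1}\,\big(\textstyle\int_0^{t_1}r_{N+2}^2\big)^{1/2}\Big).
$$

Thus $\int_0^{t_1}r_{N+2}^2\ge cN^{-52}$. On $[t_1,T_2]$ we have $|u_1|=1+o(1)$ by Lemma 7. So (13) gives $|A_{12}|\ge cN^{-26}$ on that whole interval, and the sign of $A_{12}$ is constant there.

At time $t_1$ we have $\Pi>0$ and $X\ge-|X(N)|\ge-O(N\zeta)$, so $y_2\ge-O(N\zeta)$. By Lemma 7,

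$$
A_{12}=y_2-\langle v_2,q_1\rangle\ge-O(N^{-63}).
$$

The sign is therefore positive. ∎

### D.3 Final Stage

**Lemma 10.** *Suppose that at some time $t_2\in[T_2,T_3]$, for $j=1,2$, we have $N^{-27}\le|p_j|\le3$ and $q_j=o(1)$. Suppose also that the cosine of the angle between $p_1$ and $p_2$ is $\xi+o(1)$ at that time. Then $A(\infty)=B_\xi+o(1)$.*

*Proof.* **The directions freeze.** By Lemma 6, the forcing $M_{0j}z$ in (8) has total norm $O(N^{-32})$ on $[t_2,t_*]$.

As long as $|q_j|\le1$, equations (8) and (10) show that $M_{jj}>0$ when $|p_j|\le1$ and $M_{jj}<0$ when $|p_j|\ge3$. Hence $\frac12N^{-27}\le|p_j|\le4$.

The product $|p_j||q_j|$ changes only through the forcing, so it stays $o(1)$. This gives $q_j=o(1)$ whenever $|p_j|\ge1$. When $|p_j|<1$, the norm $|q_j|$ can increase only through the forcing. Thus $q_j=o(1)$ on all of $[t_2,t_*]$. The direction of $p_j$ moves by $O(N^{27}N^{-32})=o(1)$.

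**The loss decays.** Write $\mathcal L(t)=C(A(t))$. On $[t_2,t_*]$ we have $|v_1|\ge c$, because $A_{11}\ge\frac12$ and $u_1$ is bounded. By (13), $|v_2|^2\ge|u_2|^2-O(\lambda^{5/6})$, so $|v_2|\ge cN^{-27}$. Then (7) gives

$$
M_{11}^2+r_{N+3}^2=O(N^{174})\big(|\dot u_1|^2+|\dot u_2|^2\big)\le O(N^{174})\,(-\dot{\mathcal L}).
$$

Since $\mathcal L$ decreases, Lemma 6 yields, for $t_2\le t\le t_*/2$,

$$
t\,\mathcal L(2t)\le\int_t^{2t}\mathcal L\le O(N^{174})\,\mathcal L(t)+O(N^8/t).
$$

For $t\ge N^{175}$, the function $g(t)=t^2\mathcal L(t)$ therefore satisfies $g(2t)\le O(1/N)\,g(t)+O(N^8)$. It is $O(N^{350})$ on $[N^{175},2N^{175}]$. By iteration it is $O(N^8)$ on $[N^{176},t_*]$. In other words, $\|M(t)\|_F=O(N^4/t)$ there.

It follows that $\int_0^{t_*}\|M\|_F=O(N^{176})<N^{201}$, so $t_*=\lambda^{-2/3}$. By (5),

$$
\|Z(\infty)-Z(t_*)\|_F=O(N^4\lambda^{1/6})=o(1).
$$

**The limit.** At time $t_*$, the bound on $\|M\|_F$ and (10) give $A_{11},A_{22}=1+o(1)$ and $x_k=O(s)$. For $j=1,2$, both $u_j$ and $v_j$ are then within $o(1)$ of the unit vector $p_j/|p_j|$.

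The other columns of $Z$ form a matrix of norm $o(1)$. Indeed, $z=o(1)$, the clock columns have total squared norm $O(Ns)$, and the padding columns have total squared norm $O(N^{403}\lambda)$. The columns that never move form a matrix of norm $O(\sqrt\lambda)$. Hence $A(\infty)=B_\xi+o(1)$. ∎

### D.4 Proof of Proposition 5

**(a)** Take $t_2=T_2$. At this time, for a unit vector $x\perp u_1$, evaluating $x^T\Lambda x$ gives

$$
\langle x,v_2\rangle^2\le|u_2|^2+|z|^2+O(\lambda)=O(N^{-72}).
$$

Therefore $p_2=A_{12}u_1/|u_1|^2+O(N^{-36})$. By Lemma 7, $p_1=2u_1+o(1)$ with $|u_1|=1+o(1)$, and $q_1,p_2,q_2$ are $o(1)$. Lemma 9 now shows that Lemma 10 applies with $\xi=\operatorname{sgn}\Xi$.

**(b)** Here $Y(0)=0$, so (11) gives $Y\equiv0$ and $M_{01}\equiv0$. The vectors $z,u_2,v_2$ stay in their initial span, and all other columns of $Z$ stay orthogonal to it. In particular $p_1\perp p_2$.

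By Theorem 1, $C_2=\hat C_2$. Its block on the rows $\{0,2\}$ is $\sqrt{ff^T+\lambda^2I}$ with $f=(A_{02},A_{22})^T$. Thus

$$
|\langle z,u_2\rangle|=\frac{|A_{02}A_{22}|}{\lambda+\sqrt{\lambda^2+|f|^2}}\le|A_{22}|.
$$

Suppose $|p_2|<N^{-27}$ throughout $[T_2,T_3]$. Then $M_{22}\ge\zeta/2$ there. From $\dot A_{22}=P_2M_{22}+M_{02}\langle z,u_2\rangle$ we get

$$
\tfrac d{dt}\operatorname{arsinh}(A_{22}/\lambda)\ge c\zeta-|\bar r|.
$$

By Lemma 6, the total increase is at least $cN^{10}-O(N^4L)$. This is impossible, since $|r_{N+3}|\le2$ forces $\operatorname{arsinh}(A_{22}/\lambda)=O(L)$.

Let $t_2$ be the first time in $[T_2,T_3]$ with $|p_2|\ge N^{-27}$. Then $|p_2(t_2)|=o(1)$ by Lemma 7. Since $M_{01}=0$, the matrices $v_1v_1^T-u_1u_1^T$ and $v_2v_2^T-u_2u_2^T-zz^T$ are conserved separately. By (8) and Lemma 6,

$$
|p_1||q_1|=O(\lambda),\qquad|p_2||q_2|=O(N^{-72}).
$$

As $A_{11}=1+o(1)$, we obtain $|p_1|=2+o(1)$ and $q_1,q_2=o(1)$. Lemma 10 applies with $\xi=0$. ∎

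## E Random Initialization and Proof of Theorem 2

**Rank two.** Proposition 5(b) gives $A^\infty(\infty)=B_0+o(1)$. For $w\ge d^2e^{13/\lambda}$, the bound of Theorem 3 is $o(1)$.

**Rank one.** Let $dN^{90}\le w\le e^N$. On $\Omega$, both $G(0)$ and $\hat G(0)$ satisfy (6). At time zero, put $\nu=\sigma^2\sqrt{2w}\ge\lambda e^{-N/2}$ and

$$
g_1=\frac{A_{01}+A_{12}}\nu,\qquad g_2=\frac{(C_1)_{12}+(C_2)_{01}}\nu.
$$

By the central limit theorem, $(g_1,g_2)$ converges to a pair of independent standard Gaussians.

For the network, $\Xi=\nu(g_1+g_2)$. Each coordinate entering $Y(0)$ is centered with variance $O(\nu^2)$. So Proposition 5(a) applies with probability tending to one, and $\xi=\operatorname{sgn}(g_1+g_2)$.

For the self-consistent dynamics, the entries of $C_i(0)$ are replaced by those of $\hat C_i(0)$. On $\Omega$, each row of $\hat C_i(0)-\lambda I$ has norm $O(\sigma^2d)$ by (4). The event $\Omega$ and the Gaussian law are invariant under permutations of the indices. For $j\ne k$ this gives

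$$
\mathbb E\big[\mathbf 1_\Omega\,\hat C_i(0)_{jk}^2\big]=O(\sigma^4d)=o(\nu^2).
$$

For this trajectory, $\Xi/\nu-g_1\to0$ in probability, and $Y(0)/\nu$ is again bounded in probability. Proposition 5(a) applies with $\hat\xi=\operatorname{sgn}g_1$, with probability tending to one. The two linear forms $g_1$ and $g_1+g_2$ make an angle $\pi/4$, so $\mathbb P(\xi\ne\hat\xi)\to1/4$.

**Arbitrary predictors.** All weights here are taken at time zero. Given $(W_1,A)$, the components of $u_0,u_1$ orthogonal to the range of $W_1$ are independent isotropic Gaussians in dimension $w-d$. The components inside that range contribute a term of variance $\sigma^4d=o(\nu^2)$ to $(C_2)_{01}$. Hence, for each real $t$,

$$
\mathbb E\big[e^{it(C_2)_{01}/\nu}\mid W_1,A\big]\to e^{-t^2/4}\quad\text{in }L^1.
$$

The same holds for $(C_1)_{12}$ given $(W_2,A)$. Since $(C_1)_{12}$ is a function of $W_1$, applying these two limits in turn gives $\mathbb E[e^{itg_2}\mid A]\to e^{-t^2/2}$ in $L^1$.

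Let $f\in\{\pm1\}$ be such that $B_f$ is the nearer of $B_1,B_{-1}$ to $F_N(A(0))$. Both $f$ and $g_1$ are functions of $A(0)$. In every subsequential limit of $(f,g_1,g_2)$, the variable $g_2$ is therefore a standard Gaussian independent of $(f,g_1)$. The best guess for $\operatorname{sgn}(g_1+g_2)$ is then $\operatorname{sgn}g_1$, so $\liminf\mathbb P(f\ne\xi)\ge1/4$.

Since $\|B_1-B_{-1}\|=2$, the event $f\ne\xi$ implies $\|F_N(A(0))-B_\xi\|\ge1$. As $A(\infty)=B_\xi+o(1)$ with probability tending to one, the last claim of Theorem 2 follows. ∎
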